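# What Natural Type Selection Reveals about the Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the channel input adaptation scheme of Tridenski and Zamir, the encoder sees only its own codewords and one bit per block, which says whether an empirical information rate has reached a threshold $T$. We ask how much the encoder thereby learns about the channel $P$. Blocks are rejected when the codebook distribution $Q$ approaches the level set $I(Q,P)=T$ of the mutual information. Suppose that $P$ has finite alphabets, at least three distinct rows, and capacity above $T>0$. We show that any open piece of this one level set determines $P$ among all finite-output channels, up to relabeling and splitting of outputs. Among channels with $d$ inputs and $m$ outputs, $d(m-1)+1$ generic points of it suffice. For almost every channel, this count is optimal to within one.

As a consequence, if such a channel is fixed and $T$ and $m$ are known, the first rejections of $d(m-1)+1$ independent sessions, started in the reliable mode, give a consistent estimate of the channel as the blocklength $n$ grows. For almost every channel the error is $O(\sqrt{\log n/n})$ in probability. If every input letter is needed to reach $T$, a single run of polynomial length also suffices. The level set need not determine the channel when the input is binary or the output is continuous.

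## I. Introduction

Suppose that i.i.d. random block codes are used over an unknown discrete memoryless channel $P(y|x)$, and that their generating distribution $Q(x)$ has to be matched to the channel. Tridenski and Zamir [1] do this with one bit of feedback per block. The decoder compares an empirical information rate with a threshold $T$. If the test is passed, the type of the transmitted codeword becomes the new $Q$. The encoder is never sent an output symbol or a channel estimate. It would therefore seem to learn only which inputs are good enough, and little about the channel itself.

In this work we show that it can learn the whole channel. The reason is a rigidity property of mutual information. The inputs that are just good enough form the hypersurface $I(Q,P)=T$, which we call the *frontier*. If $P$ has at least three distinct rows and $T$ lies strictly between zero and capacity, no other finite-output channel shares even a small piece of this frontier, apart from those obtained by relabeling and splitting outputs. At finite blocklength, $Q$ wanders from one update to the next, and a rejection tells the encoder that it has reached the frontier.

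Natural type selection originated in lossy source coding [2]. For that setting, Zamir and Rose [3] argue that at high distortion the selected type says almost nothing about the source. The channel version was analyzed in [1] and, for a related decoder, in [4]. Both papers study convergence of the limiting iteration to a good input. Learning a channel from one-bit feedback has been studied for Gaussian multi-antenna links [5], [6]. There the transmitter designs probing signals, and each bit is a linear inequality in the unknown Gram matrix. Here there is no probing, and the constraints are transcendental.

It is elementary that the entire function $I(\cdot,P)$ determines the channel in the above sense, through the poles of its second derivatives. To our knowledge, the corresponding question for a single level set has not been considered. We answer it with Ax's theorem on functional transcendence [7]. The passage to finitely many points follows the dimension count that Sontag [8] used for identification of differential equations.

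Section II recalls the scheme and defines the frontier. Section III proves its rigidity, and Section IV reduces it to finitely many points. Section V returns to the stochastic scheme and proves convergence of the encoder's estimate. Section VI discusses the assumptions.

## II. Adaptation scheme

Let $P(y|x)$ have $d$ inputs, $m$ outputs and capacity $C$, and fix a rate and a threshold with $0<R<T<C$. The channel does not vary in time. We write $Q\circ P$ for the joint distribution and $QP$ for the output distribution. A joint distribution $U$ has input marginal $U_x$, backward conditional $U_{x|y}$ and mutual information $I(U)$, and $I(Q,P)=I(Q\circ P)$. The set of strictly positive input distributions is $\Delta$. Logarithms are natural.

The state of the scheme [1] consists of $Q$ and a conditional distribution $\Phi(x|y)$ held by the decoder. In each block, a codeword of length $n$, drawn i.i.d. from $Q$, is transmitted. From its joint type $r$ with the received word, the decoder computes the score

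$$
S(r,\Phi)=\sum_{x,y} r(x,y)\log\frac{\Phi(x|y)}{r_x(x)}
= I(r)-\sum_{x,y} r(x,y)\log\frac{r_{x|y}(x|y)}{\Phi(x|y)}\;\le\; I(r). \tag{1}
$$

If $S(r,\Phi)\ge T$, the block is *accepted*. Then $Q\leftarrow r_x$, and $\Phi\leftarrow r_{x|y}$ on the outputs that occurred. Otherwise the block is *rejected* and the state is kept. The distribution $Q$ in force at a rejected block is a *rejection point*. The encoder knows all rejection points.

As in [1], we let the decoder know $r$. We also treat each codeword as a fresh draw from $Q$. With independent uniform messages and maximum mutual information decoding, the actual system departs from this model only if a message repeats or a wrong codeword has empirical mutual information at least $T$. Over $N$ blocks, this has probability at most $N^2\big(e^{-nR}+(n+1)^{dm}e^{-n(T-R)}\big)$, which is negligible for polynomial $N$.

The update exponent of [1] is $\min\{D(U\|Q\circ P): S(U,\Phi)\ge T\}$. By (1), it vanishes for some $\Phi$ exactly when $I(Q,P)\ge T$. The **frontier** of this region is

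$$
Z=\{Q\in\Delta:\ I(Q,P)=T\}.
$$

The function $I(\cdot,P)$ is concave, vanishes at the vertices, and has maximum $C>T$. Hence $Z$ is nonempty and contains no critical point. It is an analytic manifold of dimension $d-2$. A *piece* of $Z$ is a nonempty relatively open subset.

Write each nonzero column of the channel as $P(y|\cdot)=c_yv_y$, where $v_y$ is a probability vector on the inputs. Define

$$
\mu_P(v)=\sum_{y:\,v_y=v}c_y,\qquad \ell_v(Q)=\sum_x Q(x)v(x).
$$

Two channels are *equivalent* if they have the same $\mu_P$. This means that they coincide, up to the order of outputs, once zero columns are deleted and proportional columns are merged. It is Blackwell's equivalence [9]. In this notation,

$$
I(Q,P)=\sum_v\mu_P(v)\Big[\sum_xQ(x)v(x)\log v(x)-\ell_v(Q)\log \ell_v(Q)\Big]. \tag{2}
$$

The uniform vector $v$ represents an erasure and contributes zero to (2). Its mass is determined by the other masses, since the total is $d$. From now on, sums over $v$ omit it. The equation of the frontier becomes

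$$
\sum_v\mu_P(v)\,\ell_v\log\ell_v=L-T, \tag{3}
$$

where $L$ is linear in $Q$.

**Throughout Sections III–V, $P$ is assumed to have at least three distinct rows.** We call $P$ *regular* if, in addition, its entries are positive and its columns are nonconstant and pairwise non-proportional. For $d\ge3$ and $m\ge2$, almost every channel is regular.

## III. Rigidity of the frontier

We use the following case of Ax's theorem [7, Theorem 3]. Let $u_1,\dots,u_s$ be real-analytic functions on a ball, linearly independent over $\mathbb Q$ modulo constants. Then

$$
\operatorname{trdeg}_{\mathbb R}\mathbb R(u_1,\dots,u_s,e^{u_1},\dots,e^{u_s})\ \ge\ s+\operatorname{rank}(\partial_iu_j).
$$

Given a piece of $Z$, shrink it to a coordinate ball $\Omega$. Let $\mathbb K$ be the field generated over $\mathbb R$ by the functions $Q(x)$ restricted to $\Omega$. Let $\mathcal V$ be any finite set of non-uniform probability vectors that contains those in (3) and the $d$ unit vectors.

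Among the functions $\log\ell_v$, $v\in\mathcal V$, on $\Omega$, choose a maximal family $u_1,\dots,u_s$ that is linearly independent over $\mathbb Q$ modulo constants. Every $\log Q(x)$ is a linear combination of these and a constant, so their Jacobian has rank $d-2$. Since $e^{u_j}\in\mathbb K$, Ax's theorem gives

$$
\operatorname{trdeg}_{\mathbb R}\mathbb K(u_1,\dots,u_s)\ \ge\ s+d-2. \tag{4}
$$

The first lemma says that the frontier is nowhere algebraic.

**Lemma 1.** *A polynomial in $Q$ that vanishes on a piece of $Z$ vanishes on all of $\Delta$.*

*Proof:* Otherwise $\operatorname{trdeg}_{\mathbb R}\mathbb K\le d-2$, and (4) makes $u_1,\dots,u_s$ algebraically independent over $\mathbb K$. On $\Omega$, write

$$
\log\ell_v=\sum_j q_{vj}u_j+\text{const},\qquad q_{vj}\in\mathbb Q .
$$

After substitution, (3) is an affine relation among the $u_j$ with coefficients in $\mathbb K$. Its coefficients must vanish, so $\sum_v\mu_P(v)q_{vj}\ell_v=0$ on $\Omega$ for every $j$. For any $Q,Q'\in\Omega$ we then have

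$$
D(QP\|Q'P)=\sum_v\mu_P(v)\ell_v(Q)\log\frac{\ell_v(Q)}{\ell_v(Q')}
=\sum_j\big(u_j(Q)-u_j(Q')\big)\sum_v\mu_P(v)q_{vj}\ell_v(Q)=0 .
$$

Thus $QP$ is constant on $\Omega$. Since $I(Q,P)=T$ there, the conditional entropy $\sum_xQ(x)H(P(\cdot|x))$ is constant too.

The affine map $Q\mapsto\big(QP,\ \sum_xQ(x)H(P(\cdot|x))\big)$ is therefore constant on a set of codimension one in $\Delta$, so its image lies in a line. In particular, the points $\big(P(\cdot|x),H(P(\cdot|x))\big)$ are collinear. Entropy is strictly concave, so a line meets its graph at most twice. This contradicts the existence of three distinct rows. $\Box$

The second lemma says that (3) is the only relation of its kind on the frontier.

**Lemma 2.** *Let $a_v$, $v\in\mathcal V$, and $b$ be polynomials in $Q$ such that $\sum_va_v\log\ell_v=b$ on a piece of $Z$. Then there is a rational function $\lambda$ on $\Delta$ such that $a_v=\lambda\,\mu_P(v)\,\ell_v$ for all $v\in\mathcal V$.*

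*Proof:* By Lemma 1, $\mathbb K$ is the field of rational functions on $\Delta$, of transcendence degree $d-1$. The $\ell_v$ are nonconstant, pairwise non-proportional affine functions on $\Delta$. By unique factorization, no nontrivial product of their integer powers is constant on $\Delta$, and by Lemma 1 none is constant on $\Omega$. So $s=|\mathcal V|$, and (4) gives

$$
\operatorname{trdeg}_{\mathbb K}\mathbb K(\log\ell_v:v\in\mathcal V)\ \ge\ |\mathcal V|-1 .
$$

Suppose the vectors $(a_v)$ and $(\mu_P(v)\ell_v)$ were linearly independent over $\mathbb K$. Then the assumed relation and (3) could be solved for two of the logarithms, and this degree would be at most $|\mathcal V|-2$. The vectors are therefore dependent, and the second one is nonzero. $\Box$

We can now state the main result.

**Theorem 1.** *Let $P$ have at least three distinct rows, and let $0<T<C$. Let $P'$ be a channel with the same inputs and any finite output alphabet. If $I(Q,P')$ equals a constant $T'$ on a piece of $Z$, then*

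$$
\mu_{P'}(v)=\frac{T'}{T}\,\mu_P(v)\qquad\text{for every non-uniform } v .
$$

*In particular, if $T'=T$, then $P'$ is equivalent to $P$.*

*Proof:* Include the non-uniform vectors of $P'$ in $\mathcal V$. By (2), Lemma 2 applies with $a_v=\mu_{P'}(v)\ell_v$. It gives $\mu_{P'}(v)=\lambda\mu_P(v)$ for all $v\in\mathcal V$, so $\lambda$ is constant. By (2) again, $I(\cdot,P')=\lambda I(\cdot,P)$, whence $T'=\lambda T$. $\Box$

For $T'<T$, the conclusion says that $P'$ is equivalent to $P$ followed by an erasure of probability $1-T'/T$. So even if the threshold is secret, a piece of the frontier leaves only an erasure probability undetermined.

## IV. Sufficiency of finitely many points

Let $\mathcal P$ be the compact set of channels with $d$ inputs and $m$ outputs. Its dimension is

$$
M=d(m-1).
$$

Let $[P]\subset\mathcal P$ be the set of channels equivalent to $P$. By Theorem 1, it consists of the $P'$ with $I(\cdot,P')=I(\cdot,P)$. If $P$ is regular, it consists of the column permutations of $P$.

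We first need an infinitesimal form of Theorem 1.

**Lemma 3.** *Let $P$ be regular, and let $V(y|x)$ be a matrix with zero row sums. If the derivative of $I(Q,\cdot)$ at $P$ in the direction $V$ vanishes for all $Q$ in a piece of $Z$, then $V=0$.*

*Proof:* The derivative is

$$
\sum_{x,y}Q(x)V(y|x)\log\frac{P(y|x)}{QP(y)}
=\sum_{x,y}Q(x)V(y|x)\log v_y(x)-\sum_y QV(y)\log\ell_{v_y}(Q).
$$

The $v_y$ are distinct and non-uniform, so Lemma 2 gives $QV(y)=\lambda(Q)\,QP(y)$ for all $y$. Summing over $y$ yields $\lambda=0$. Hence $QV=0$ on $\Delta$, and $V=0$. $\Box$

For a tuple $(Q_1,\dots,Q_k)$, let $J$ denote the $k\times M$ Jacobian of the map $P'\mapsto(I(Q_j,P'))_{j\le k}$ at a regular $P$. Null sets in $Z^k$ refer to surface measure.

**Theorem 2.** *Under the assumptions of Theorem 1, the following hold for all tuples outside a closed null subset of $Z^k$.*

*(a) If $k\ge M+1$, every $P'\in\mathcal P$ with $I(Q_j,P')=T$ for all $j\le k$ is equivalent to $P$.*

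*(b) If $P$ is regular, $J$ has rank $\min(k,M)$. In particular, for $k\le M-1$, the equations $I(Q_j,P')=T$ have a continuum of solutions not equivalent to $P$.*

*Proof:* All sets below are definable in the real exponential field, which is o-minimal [10]. We use the dimension theory of such sets [11, Chs. 4, 7]:

- A set with base of dimension at most $p$ and fibers of dimension at most $q$ has dimension at most $p+q$.
- Projection and closure do not increase dimension.
- A definable subset of a definable manifold has lower dimension exactly when it has empty interior, and it is then null.

(a) For $P'\notin[P]$, the set $\{Q\in Z: I(Q,P')=T\}$ has empty interior in $Z$ by Theorem 1. Its dimension is thus at most $d-3$. It follows that

$$
\{(P',Q_1,\dots,Q_k)\in(\mathcal P\setminus[P])\times Z^k:\ I(Q_j,P')=T\ \text{for all } j\}
$$

has dimension at most $M+k(d-3)$. For $k>M$, this is less than $k(d-2)=\dim Z^k$. The closure of its projection to $Z^k$ is the required null set.

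(b) By Lemma 3, the gradients of $I(Q,\cdot)$ at $P$ span $\mathbb R^M$ as $Q$ ranges over any piece of $Z$. Given $k$ pieces, we can therefore choose one point from each, in turn, so that the rank increases until it reaches $M$. So the closed set on which the rank is below $\min(k,M)$ has empty interior, and is null. The last assertion follows from the implicit function theorem, since $[P]$ is finite. $\Box$

Call a tuple in $Z^{M+1}$ *identifying* if it lies outside the closed null set of Theorem 2. The next lemma allows errors in the data.

**Lemma 4.** *Let $\mathcal C$ be a compact set of identifying tuples, and let $\gamma>0$. There is $\eta>0$ with the following property. If $(Q_j)$ is within distance $\eta$ of $\mathcal C$, and $P'\in\mathcal P$ satisfies*

$$
\omega:=\max_j|I(Q_j,P')-I(Q_j,P)|\le\eta,
$$

*then $\operatorname{dist}(P',[P])\le\gamma$. If $P$ is regular and $\eta$ is small enough, then also $\operatorname{dist}(P',[P])\le K_{\mathcal C}\,\omega$ for a constant $K_{\mathcal C}$.*

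*Proof:* If the first claim failed for every $\eta$, compactness and continuity would give a tuple in $\mathcal C$ and a channel outside $[P]$ that contradict Theorem 2(a).

For the second claim, we may use the first and permute columns so that $P'$ is close to $P$. The vector of differences is then $J(P'-P)+O(|P'-P|^2)$. By Theorem 2(b), the least singular value of $J$ is bounded away from zero near $\mathcal C$. $\Box$

## V. Convergence of the estimate

Suppose the encoder knows $T$ and $m$. From a collection of rejection points $Q_j$, it forms the estimate

$$
\hat P\in\arg\min_{P'\in\mathcal P}\ \max_j\,|I(Q_j,P')-T|. \tag{5}
$$

We have to show that the rejection points lie near $Z$ and are in general position.

Put $\epsilon_n=\sqrt{\log n/n}$ and $\kappa=dm+1$. All joint distributions below are supported on the pairs with $P(y|x)>0$. For large $n$ there are at most $n^\kappa$ joint types, and the method of types gives

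$$
n^{-\kappa}e^{-nD(r\|Q\circ P)}\ \le\ \Pr\{\text{the type is } r\}\ \le\ e^{-nD(r\|Q\circ P)} . \tag{6}
$$

Call a block *$A$-typical* if $D(r\|Q\circ P)\le A\epsilon_n^2$. By (6), this fails with probability at most $n^{\kappa-A}$. Define $h(U)=D(U\|U_x\circ P)$. This function is convex, and

$$
D(U\|Q\circ P)=D(U_x\|Q)+h(U). \tag{7}
$$

In particular, an $A$-typical block has $h(r)\le A\epsilon_n^2$.

**Lemma 5.** *For every compact $\Gamma\subset\Delta$ and every $A$, there is $\beta>0$ such that the following holds for large $n$. Suppose the last accepted type $u$ has $Q=u_x\in\Gamma$ and $h(u)\le A\epsilon_n^2$. Then $I(Q,P)\ge T-\beta\epsilon_n$. If moreover $I(Q,P)>T+\beta\epsilon_n$, every $A$-typical block is accepted.*

*Proof:* By Pinsker's inequality, $u$ and any $A$-typical $r$ are within $O(\epsilon_n)$ of $Q\circ P$, whose nonzero entries are bounded away from zero. So $I(u)$ and $I(r)$ are both $I(Q,P)+O(\epsilon_n)$. With $\Phi=u_{x|y}$, the last sum in (1) is $O(\epsilon_n^2)$, which gives the second claim. The first follows because $u$ was accepted, so that $I(u)\ge T$. $\Box$

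Fix $\delta>0$ and let

$$
G=\{Q: I(Q,P)>T,\ \min_xQ(x)>\delta\},\qquad Z_\delta=\{Q\in Z:\min_xQ(x)>\delta\}.
$$

A *session* is a run of the scheme that ends at the first rejection, or earlier if $\min_xQ(x)\le\delta$.

While blocks are being accepted, each $Q$ is the type of $n$ independent draws from the previous one. This is the Wright–Fisher chain. With time measured in units of $n$ blocks, it converges weakly to the diffusion $W$ with generator

$$
\tfrac12\sum_{x,x'}Q(x)\big(\mathbf 1_{x=x'}-Q(x')\big)\,\partial_x\partial_{x'}
$$

[12, Ch. 10, Theorem 1.1]. This operator is smooth and uniformly elliptic near the closure of the convex set $G$. Hence the exit time $\tau$ from $G$ is almost surely finite, and $W$ visits the complement of $\overline G$ immediately after $\tau$. The law of $W_\tau$ and the surface measure on $\partial G$ have the same null sets. This last fact is Dahlberg's theorem for Lipschitz domains, in its version for smooth coefficients [13], [14]. A bounded first-order term does not change null sets, by Girsanov's theorem.

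**Lemma 6.** *Suppose that, as $n\to\infty$, the initial $Q$ converges to a point of $G$ and the first block is accepted with probability tending to one. Consider the length of the session divided by $n$, its final $Q$, and the indicator that it ends in a rejection. These converge jointly in law to $\big(\tau,\,W_\tau,\,\mathbf 1\{W_\tau\in Z_\delta\}\big)$. There is a constant $\beta_0$ such that the probability of ending at a rejection point with $|I(Q,P)-T|>\beta_0\epsilon_n$ tends to zero.*

*Proof:* Couple the session with the chain in which every block is accepted. By Skorokhod's representation, we may assume that this chain converges to $W$ uniformly on bounded time intervals. Its first $n^2$ blocks are $(\kappa+3)$-typical, except with probability at most $1/n$. Let $\beta_0$ be the constant of Lemma 5 for $A=\kappa+3$ and $\Gamma=\{\min_xQ(x)\ge\delta\}$.

By Lemma 5, the session cannot end while the chain is in a fixed compact subset of $G$. It must have ended once the chain is at a fixed positive distance from $\overline G$. So its scaled length tends to $\tau$, and its final $Q$ tends to $W_\tau$. The last assertion also follows from Lemma 5.

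If $W_\tau\in Z_\delta$, the session ends in a rejection for large $n$. If $I(W_\tau,P)>T$, it does not. The rest of $\partial G$ lies in the sets $Z\cap\{Q(x)=\delta\}$. These are definable and have empty interior in $Z$ by Lemma 1, so they are null. $\Box$

We start the scheme in the *reliable mode*, by which we mean $Q_0\in\Delta$ and $S(Q_0\circ P,\Phi_0)>T$.

**Theorem 3.** *Let $P$ have at least three distinct rows, let $0<T<C$, and let $(Q_0,\Phi_0)$ be in the reliable mode. Take $\delta$ small enough that $Q_0\in G$ and $Z_\delta\neq\emptyset$. Run independent sessions from $(Q_0,\Phi_0)$ until $M+1$ of them have ended in a rejection, and apply (5) to these $M+1$ points. Then the total number of blocks is $O(n)$ in probability, and*

$$
\operatorname{dist}(\hat P,[P])\to0\quad\text{in probability}.
$$

*If $P$ is regular, this distance is $O(\epsilon_n)$ in probability.*

*Proof:* By Lemma 6, the probability that a session ends in a rejection has a positive limit, and the length of a session is $O(n)$ in probability. This gives the first claim.

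The $M+1$ rejection points converge in law to independent points with a density on $Z_\delta$. By Theorem 2, the limiting tuple is almost surely identifying. So it belongs, with probability as close to one as we wish, to a compact set $\mathcal C$ of identifying tuples.

With probability tending to one, the objective in (5) is at most $\beta_0\epsilon_n$ at $P$, and therefore also at $\hat P$. Lemma 4 now applies with $\omega\le2\beta_0\epsilon_n$. $\Box$

Restarts are unnecessary when every input letter is needed, that is, when

$$
I(Q,P)<T\quad\text{whenever } Q \text{ has a zero entry.} \tag{8}
$$

This holds for $T$ close to $C$ if every capacity-achieving input is strictly positive. Under (8), choose $\delta$ so that $I(Q,P)<T$ whenever $\min_xQ(x)\le\delta$, and put $\Gamma=\{\min_xQ(x)\ge\delta\}$. Then $G=\{I(Q,P)>T\}$ and $\partial G=Z=Z_\delta$. Write $g=C-T$.

We must show that the scheme does not stall at the frontier. The starting point is the observation, made in the proof of [1, Lemma 1], that the last accepted type passes the updated test.

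**Lemma 7.** *Assume (8). There are constants $c\in(0,1)$ and $K$, depending only on $P$ and $T$, such that the following holds for any fixed $A,B\ge1$ and large $n$. If the last accepted type has $h(u)\le A\epsilon_n^2$, then $Q=u_x\in\Gamma$, and the test is passed by types $r'$ and $r''$ with*

$$
D(r'\|Q\circ P)\le(1-c)\,h(u)+K\epsilon_n^2, \tag{9}
$$

$$
D(r''\|Q\circ P)\le K(A+B^2)\epsilon_n^2,\qquad h(r'')\le\epsilon_n^2,\qquad I(r''_x,P)\ge T+B\epsilon_n . \tag{10}
$$

*Proof:* Since $I(u)\ge T$ and $h(u)\to0$, uniform continuity gives $Q\in\Gamma$. Pinsker's inequality then gives $I(Q,P)\ge T-K'\sqrt{h(u)}$, with $K'$ independent of $A$. Let $Q^*$ achieve capacity, and set

$$
Q'=Q+\sigma(Q^*-Q),\qquad \sigma=\big(K'\sqrt{h(u)}+2B\epsilon_n\big)/g .
$$

By concavity, $I(Q',P)\ge T+2B\epsilon_n$. By (1), $S(Q'\circ P,\Phi)=I(Q',P)-O(\epsilon_n^2)$.

For fixed $t\in(0,1]$, let $U_t=(1-t)u+t\,Q'\circ P$. The score is an entropy plus a linear function, so it is concave. Also $S(u,\Phi)=I(u)\ge T$. Hence $S(U_t,\Phi)\ge T+tB\epsilon_n$ for large $n$. By (7) and convexity of $h$,

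$$
D(U_t\|Q\circ P)\le(1-t)\,h(u)+K''t^2\big(h(u)+B^2\epsilon_n^2\big),
$$

where $K''\ge1$ is independent of $A$ and $B$. Rounding $U_t$ to a type changes all these quantities by $O(1/n)=o(\epsilon_n^2)$. The choice $t=1/(2K'')$ gives (9) with $c=t/2$, and $t=1$ gives (10). $\Box$

**Theorem 4.** *Let $P$ have at least three distinct rows, let $0<T<C$, and assume (8). There is $b_0$ such that the following holds for every fixed $b\ge b_0$. Run the scheme from the reliable mode for $n^b$ blocks without interruption, and apply (5) to all rejection points. Then $\operatorname{dist}(\hat P,[P])\to0$ in probability. If $P$ is regular, this distance is $O(\epsilon_n)$ in probability.*

*Proof:* Put $A=b+\kappa+1$. With probability tending to one, the first block is accepted and all blocks are $A$-typical. On this event, Lemmas 5 and 7 show that all rejection points satisfy $|I(Q,P)-T|=O(\epsilon_n)$.

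Choose open balls $O_1,\dots,O_{M+1}$ around the points of an identifying tuple, so small that $\prod_j(\overline O_j\cap Z)$ consists of identifying tuples. By Lemma 4, it suffices to show that each such ball $O$ contains a rejection point with probability tending to one. We reach $O$ in four steps, starting from any state with $\alpha:=h(u)/\epsilon_n^2\le A$. The constants $K_1$, $K_2$ and $A_1$ below do not depend on $b$.

*Step 1: reducing $\alpha$.* By (6) and (9), a block is accepted with probability at least $n^{-\kappa-(1-c)\alpha-K}$. Put $K_1=K+2\kappa+1$. By (6) and (7), the next accepted type has $\alpha'\le(1-c)\alpha+K_1$, except with probability at most $1/n$. The wait for it exceeds $n^{(1-c)A+K_1}$ blocks with probability at most $1/n$. Let $A_1=K_1/c+1$, and take $b$ large enough that $A\ge A_1$. With probability at least $1/2$, a bounded number of such waits keeps $\alpha\le A$ and brings it to at most $A_1$.

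*Step 2: leaving the frontier.* Apply (10) with $A_1$ in place of $A$ and with $B=\max(1,2\beta_0)$. By (6), with probability at least $n^{-K_2}$, the next block leads to a state with $h\le\epsilon_n^2$ and $I(Q,P)\ge T+2\beta_0\epsilon_n$.

*Step 3: reaching the interior.* Let $Y_l=I(Q_l,P)-T$ along the Wright–Fisher chain from this state. Let $\nu$ be the first time at which $Y_l\le\beta_0\epsilon_n$ or $Y_l\ge g/2$. Write $\Sigma/n$ for the covariance of one step. For $l<\nu$, Taylor's formula gives

$$
\mathbb E\big[e^{\theta Y_{l+1}}-e^{\theta Y_l}\,\big|\,Q_l\big]
=\frac{e^{\theta Y_l}}{2n}\Big(\theta^2\,\nabla I^{\mathsf T}\Sigma\,\nabla I+\theta\operatorname{tr}(\Sigma\nabla^2I)\Big)+O(n^{-3/2}).
$$

The set $\{0\le Y\le g/2\}$ is compact in $\Delta$ and contains no critical point of $I$, so $\nabla I^{\mathsf T}\Sigma\nabla I$ is bounded away from zero on it. For a large fixed $\theta$, the right side is therefore at least $1/n$. Optional stopping yields $\mathbb E\nu=O(n)$ and

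$$
e^{2\theta\beta_0\epsilon_n}\le e^{\theta\beta_0\epsilon_n}+e^{\theta g}\Pr\{Y_\nu\ge g/2\}.
$$

So $\Pr\{Y_\nu\ge g/2\}$ is at least a constant times $\epsilon_n$. Except with probability $O(1/n)$, we have $\nu\le n^2$ and all these blocks are $(\kappa+3)$-typical. By Lemma 5 they are then accepted. Hence the scheme itself reaches $Y\ge g/2$ in this way, within $n^2$ blocks, with probability at least $n^{-1/2}$.

*Step 4: returning to the frontier.* The set $\{Y\ge g/2\}$ is compact in $G$. By Lemma 6, the next rejection occurs in $O$, within $n^2$ blocks, with probability bounded away from zero.

Together, the four steps succeed with probability at least $n^{-K_2-1}$ within $n^{(1-c)A+K_1+1}$ blocks. After its first block, the run contains at least $n^{cb-\kappa-K_1-3}$ disjoint windows of that length. The probability that all of them start with $\alpha\le A$ and all fail is at most

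$$
\exp\big(-n^{\,cb-\kappa-K_1-K_2-4}\big).
$$

This tends to zero when $b$ is large enough. $\Box$

## VI. Discussion

The updating of $\Phi$ is what makes the frontier so informative. If $\Phi$ were frozen, the boundary of the acceptance region would be

$$
H(Q)+\sum_xQ(x)\sum_yP(y|x)\log\Phi(x|y)=T,
$$

which depends on the channel through only $d$ numbers. Because $\Phi$ follows the posterior distribution as $Q$ moves, the boundary becomes a level set of mutual information. For a regular channel, $M+1$ rejections then give the encoder an accuracy within a factor of order $\sqrt{\log n}$ of what it would get by seeing an entire output block.

Neither the three distinct rows nor the finite output alphabet can be dropped from Theorem 1.

*Proposition 1: A binary symmetric channel with crossover probability in $(0,1/2)$ has, for each $0<T<C$, the same frontier as some binary erasure channel.*

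*Proof:* The frontier consists of two distributions, $Q=(q,1-q)$ and $(1-q,q)$, and $T<H(Q)$. The erasure probability $1-T/H(Q)$ gives the same two points. $\Box$

*Proposition 2: There are two inequivalent channels, each with three distinct rows and an infinite output alphabet, that have the same frontier at the same threshold.*

*Proof:* For $0<a<1$, take the densities

$$
p_a(y|x)=\frac1{2\pi}\big(1+a\cos(y-2\pi x/3)\big),\qquad x\in\{0,1,2\},\quad y\in[0,2\pi).
$$

With $\rho=\big|\sum_xQ(x)e^{2\pi ix/3}\big|$, we have $I(Q,p_a)=f(a)-f(a\rho)$, where

$$
f(s)=\frac1{2\pi}\int_0^{2\pi}(1+s\cos y)\log(1+s\cos y)\,dy=\frac{s^2}4+\frac{s^4}{32}+\cdots
$$

is a series in $s^2$ with positive coefficients. Fix $\rho_0\in(0,1)$ and $a<a'<1$, and put $T=f(a)-f(a\rho_0)$. Since $f(a')-f(a'\rho_0)>T$, we can follow $p_{a'}$ by an erasure that brings its mutual information at $\rho=\rho_0$ down to $T$. Both frontiers are then $\{\rho=\rho_0\}$. The two mutual information functions differ, because the ratio of the coefficients of $\rho^4$ and $\rho^2$ is $a^2/8$ for one and $a'^2/8$ for the other. $\Box$

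The second example also limits the stability of reconstruction. Replace the circle by $m$ equally spaced outputs. The integrands are periodic and analytic, so each mutual information changes by an amount exponentially small in $m$, uniformly in $Q$. The two finite channels then have mutual informations that differ by a constant at some input, yet agree on either frontier up to an exponentially small error. Reconstruction from the frontier can thus be exponentially ill-conditioned in the output size.

We have not determined whether exactly $M$ generic points suffice, or what a single run reveals when (8) fails. The estimate (5) is also a nonconvex minimization, for which we give no efficient algorithm.
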